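# Tight Bounds for Adaptive Informative Path Planning with Local Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that searches for survivors or monitors a forest must decide where to sense within a limited travel budget. Singh, Krause and Kaiser showed that if the utility is monotone, submodular and $(r,\gamma)$-local, an efficient planner earns an $\Omega(\gamma/\Gamma)$ fraction of the utility of the best adaptive policy, where $\Gamma$ bounds the adaptivity gap. Their planner needs a budget that is larger by a factor of order $r\cdot\dim$, where $\dim$ is the doubling dimension of the environment.

We show that neither the extra budget nor the dimension is needed. On every undirected graph, and for every budget factor $\beta\ge1$, a deterministic polynomial-time planner earns a fraction $\Omega(\Gamma^{-1}\min\{1,\beta\gamma/\log 2r\})$ of the adaptive optimum. An unconditional oracle lower bound shows that the joint dependence on $\beta$, $\gamma$ and $\Gamma$ is optimal, and that the dependence on $r$ is optimal up to a factor $O(\log\log r)$. Once the exponent of the running time may be as large as $\log^2 2r$, our upper and lower bounds agree up to an absolute constant. We also extend the planner to teams of robots.

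## 1 Introduction

In search and rescue and in environmental monitoring, sensing has diminishing returns, and measurements taken far apart overlap little. Submodularity captures the first property. The second is captured by the $(r,\gamma)$-locality of Krause *et al.* [2006]: a set of locations keeps a $\gamma$ fraction of its value, whatever is sensed at distance $r$ or more from it.

Singh *et al.* [2009, Theorem 3] used both properties to compete with the optimal adaptive policy. However, they compare against a policy whose budget is smaller by a factor of order $r\cdot\dim$. A robot with a fixed battery and a prescribed destination may have no feasible route at that smaller budget.

Without locality, the underlying nonadaptive problem is submodular orienteering. Chekuri and Pál [2005] gave a logarithmic approximation in quasi-polynomial time. After progress by Rohwedder and Zenklusen [2026] and Rohwedder [2026], Belgi and Nutov [2026] obtained ratio $O(\log n^*)$ in polynomial time, where $n^*$ is the number of locations on an optimal route. Under complexity assumptions, a nearly logarithmic loss is unavoidable [Chekuri *et al.*, 2026].

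With locality, ratios independent of the instance size are known for choosing a connected set of vertices when $\gamma=1$. Khuller *et al.* [2014] obtain a constant for domination-like utilities. Xu *et al.* [2023] and Wang *et al.* [2025] obtain ratios linear in $r$. These results do not handle a route with two prescribed endpoints.

The polynomial-time guarantees compare as follows.

| Planner | Budget factor $\beta$ | Fraction of the adaptive optimum |
|---|---|---|
| Singh *et al.* [2009] | $O(r\cdot\dim)$ | $\Omega(\gamma/\Gamma)$ |
| Route of Belgi and Nutov [2026] | $1$ | $\Omega(1/(\Gamma\log n^*))$ |
| This paper | $1$ | $\Omega(\gamma/(\Gamma\log 2r))$ |
| This paper | $\log 2r$ | $\Omega(\gamma/\Gamma)$ |
| This paper | $O(\gamma^{-1}\log (2r)\log(2/\varepsilon))$ | $(1-\varepsilon)/\Gamma$ |

Our contributions are:

- A nonadaptive algorithm, PrizeSlab, that reduces planning a route of any length to planning routes of length $2r$. It loses a factor $O(1/\gamma)$ and respects the budget exactly.
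- An adaptive guarantee for every budget factor, independent of the size and dimension of the graph (Theorem 5).
- A lower bound showing that the losses due to $\Gamma$, $\gamma$ and $r$ must multiply, even on trees (Theorem 6).
- Extensions to multiple robots and to connected sensor placement. For the latter, the dependence on $r$ drops from linear to logarithmic.

## 2 Problem statement

Let $\mathcal G=(V,E)$ be a connected undirected graph on $n$ locations. Each edge takes a positive integer number of timesteps, and $d$ denotes the shortest path distance. A *route* is a sequence $P=(v_0,\dots,v_p)$ with cost $C(P)=\sum_i d(v_{i-1},v_i)$. It is executed along shortest paths, and we also write $P$ for its set of locations.

We are given endpoints $s,t$ and an integer budget $B\ge\max\{1,d(s,t)\}$. An $s$–$t$ route is *feasible* if its cost is at most $B$. Running times are measured in $N=n+B$, and $\log$ is binary.

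The world has a random state $X$ with an arbitrary prior. Visiting $v$ yields a possibly noisy reading $Y_v$. Visiting a set $A$ has utility $u(A,X)\ge0$, with $u(\emptyset,X)=0$. We write
$$F(A)=\mathbb E\,u(A,X),\qquad F_{y_W}(A)=\mathbb E[u(A,X)\mid Y_W=y_W].$$

A *policy* $\pi$ chooses each move from the readings so far, and $U(\pi)$ is its expected utility. Budgets must hold in every execution. Let $\mathrm{OPT}$ be the best utility of an $s$–$t$ policy with budget $B$, and let $O$ be a feasible route maximizing $F$. Throughout, $\Gamma$ is any number with
$$\mathrm{OPT}\le\Gamma\,F(O).$$
One valid choice is the ratio used in the proof of Singh *et al.* [2009, Theorem 3],
$$\Gamma^\circ=\mathbb E_{y_V}\Big[\max_{A\text{ feasible}}F_{y_V}(A)\Big]\Big/F(O).$$

Our planner has budget $\beta B$, where $\beta\ge1$. It knows the graph and accesses the model through a *belief oracle*. A query consists of any set $A$ and hypothetical readings $y_W$ at any set $W$ of at most $\beta B+1$ locations. The oracle returns $\Pr[y_W]$ and $F_{y_W}(A)$. These answers determine the utility of every policy the planner could execute. Our upper bounds need only queries with $W=\emptyset$.

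## 3 Structure in local utilities

Write $F(S\mid A)=F(S\cup A)-F(A)$. We assume that $F$ is monotone, submodular and *$(r,\gamma)$-local*, for an integer $r\ge1$ and $0<\gamma\le1$. The last condition means
$$F(S\mid A)\ge\gamma F(S)\qquad\text{whenever } d(S,A)\ge r,$$
where $d(S,A)$ is the least distance between the two sets, and is infinite if either is empty. The assumptions of Singh *et al.* [2009] on policies imply these properties of $F$.

Call a route of cost at most $2r$ a *piece*. A *piece planner with ratio $\rho\ge1$* takes a monotone submodular $f$ with $f(\emptyset)=0$, locations $v,v'$, and an integer $\ell$ with $d(v,v')\le\ell\le2r$. It returns a $v$–$v'$ route of cost at most $\ell$ whose value is at least $1/\rho$ times that of the best such route.

Call an integer $T\ge\max\{4,\log^2 2r\}$ *admissible*, and put
$$\rho_T=1+\frac{\log r}{\log T}.$$
Known algorithms supply piece planners.

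**Proposition 1.** *For $r\le N$, there are deterministic piece planners with (a) ratio $O(\log 2r)$ and polynomial running time, and (b) ratio $O(\rho_T)$ and running time $N^{O(T)}$, for each admissible $T$.*

We use a piece planner to replace $F$ by additive prizes. Start from a *base set* $A_0$. In step $i$, run the piece planner on $F(\cdot\mid A_{i-1})$ with $\ell=2r$ for every pair of endpoints within distance $2r$. Let $Q_i$ be the best piece found, and set
$$w_i=F(Q_i\mid A_{i-1}),\qquad A_i=A_{i-1}\cup Q_i .$$
Stop when the best gain is zero. At most $n$ pieces are chosen. Write $w(I)=\sum_{i\in I}w_i$.

This procedure ignores the cost of travelling between pieces. Even so, it leaves enough prize near every good route.

**Proposition 2.** *(i) Every index set $I$ satisfies $F(\bigcup_{i\in I}Q_i\mid A_0)\ge w(I)$.*

*(ii) Suppose that $S$ is contained in a union of $m$ pieces and that $d(S,A_0)\ge r$. Then there is a set $I$ of at most $m$ indices, with $d(Q_i,S)<r$ for all $i\in I$, such that*
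$$w(I)\ge\frac{\gamma}{1+\rho}F(S).$$

Labelling vertices by their greedy gains is due to Khuller *et al.* [2014]. Adding whole subsolutions greedily, in order to amortize connection costs, appears in Cervenjak *et al.* [2026]. Proposition 2 combines these ideas under approximate locality. It replaces the padded decomposition of Singh *et al.* [2009], which is where their dimension factor arose. Proofs are collected in the Appendix.

## 4 Single robot planning

### 4.1 Nonadaptive planning

Collecting a prize requires a detour, and a nearly straight route has no budget for detours. PrizeSlab therefore builds two kinds of routes. One handles the parts of $O$ that linger, where shortcuts can pay for detours. The other handles the parts that advance quickly. This division and the accounting of excess length follow work on additive orienteering [Bansal *et al.*, 2004; Blum *et al.*, 2007]. The use of alternate slabs is the shifting technique of Baker [1994].

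We use one more known result. Undirected orienteering with prescribed endpoints, a hard budget and unit prizes has a deterministic polynomial-time $(2+\varepsilon)$-approximation [Chekuri *et al.*, 2012, Theorem 1.1]. By the usual scaling and copying of vertices, nonnegative additive prizes admit a constant ratio, which we call $\alpha\ge1$.

1. **Prune.** Keep only locations with $d(s,v)+d(v,t)\le B$, retaining the distances $d$. Any two of them are within distance $B$, so we may replace $r$ by $\min\{r,B+1\}$.

2. **Prize route.** Compute the prizes with base set $\emptyset$. Form the *prize graph* by attaching a new leaf of prize $w_i$ to the first location of each $Q_i$, with an edge of length $2r$. Run additive orienteering from $s$ to $t$ with budget $B$. Replace each visit to leaf $i$ by a trip along $Q_i$ and back. This does not increase the cost.

3. **Slab routes.** For each location $a$, define slabs $V_j=\{v: jr\le d(a,v)<(j+1)r\}$. A *link* in $V_j$ is a triple $(v,v',\ell)$ with $v,v'\in V_j$ and integer $\ell\in[d(v,v'),2r]$. Run the piece planner on each link with $f(S)=F(S\cap V_j)$, and call the value found its *score*.

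   A *chain* is a sequence of links in strictly increasing slabs of one parity. Its cost is the sum of its lengths $\ell$ and of the distances joining $s$, the successive links, and $t$. Find a chain of maximum total score and cost at most $B$, by dynamic programming over the last endpoint and the cost used. Concatenate its pieces into an $s$–$t$ route.

4. **Select.** Let $A$ be the route of largest value from Steps 2 and 3.

5. **Spend any extra budget.** Put $m=\lceil B/2r\rceil$. For $\lfloor(\beta-1)/22\rfloor$ rounds, extend $A$ in the better of two ways, stopping if neither gains.
   - *Near extension.* Choose up to $m$ pieces greedily from base set $A$, allowing only pieces that start at distance less than $r$ from $A$. Insert each as a detour.
   - *Far extension.* Compute the prizes with base set $A$. Run additive orienteering for a closed tour from $s$ with budget $22B$, convert it as in Step 2, and prepend it to $A$.

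**Proposition 3.** *There is an absolute constant $c>0$ such that, for every $\beta\ge1$, PrizeSlab returns an $s$–$t$ route $A$ with*
$$C(A)\le\beta B,\qquad F(A)\ge\big(1-e^{-c\beta\gamma/\rho}\big)F(O).$$
*It uses polynomial time and polynomially many calls to a piece planner of ratio $\rho$.*

**Corollary 4.** *In a graph with unit edge lengths, maximizing $F$ over connected sets of at most $B+1$ locations has a polynomial-time $O(\gamma^{-1}\log 2r)$-approximation.*

### 4.2 Adaptive planning

As in Singh *et al.* [2009], the robot may replan after every reading. An approximate planner can propose a worse route than the current one, so we guard each change.

> **Algorithm 1: Guarded replanning**
>
> 1. Run PrizeSlab on $F$ and expand its output into a walk $A$.
> 2. Take the reading at the current location. Let $y_W$ denote all readings so far.
> 3. Optionally compute, by any method, an $s$–$t$ walk $A'$ of cost at most $\beta B$ that begins with the moves already made. If $F_{y_W}(A')>F_{y_W}(A)$, set $A\leftarrow A'$.
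> 4. If $A$ is finished, stop. Otherwise make its next move and return to line 2.

**Theorem 5.** *For every $\beta\ge1$, the policy $\pi$ of Algorithm 1 has cost at most $\beta B$ in every execution, and*
$$U(\pi)\ \ge\ \frac{1-e^{-c\beta\gamma/\rho}}{\Gamma}\,\mathrm{OPT}\ =\ \Omega\!\left(\frac1\Gamma\min\Big\{1,\frac{\beta\gamma}{\rho}\Big\}\right)\mathrm{OPT}.$$
*Here $\rho=O(\log 2r)$ with polynomial planning time, and $\rho=O(\rho_T)$ with planning time $N^{O(T)}$ for any admissible $T$.*

For fixed $r$, an admissible $T\ge r$ gives $\rho=O(1)$ in polynomial time. This yields the fraction $\Omega(\gamma/\Gamma)$ of Singh *et al.* [2009] with no extra budget.

### 4.3 Trading off budget, utility and computation

The trade-off in Theorem 5 cannot be improved.

**Theorem 6.** *There is an absolute constant $c'$ with the following property. Fix $r$, $\gamma$, $\Gamma\ge1$, $\beta\ge1$ and an admissible $T$. Consider any randomized adaptive planner with budget $\beta B$ that makes at most $N^T$ belief queries. There are arbitrarily large instances on which its policy satisfies*
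$$U(\pi)\le\frac{c'}{\Gamma}\min\Big\{1,\frac{\beta\gamma}{\rho_T}\Big\}\,\mathrm{OPT}.$$
*In these instances $\mathcal G$ is a tree, $s=t$, $\Gamma^\circ\le\Gamma$, and $u(\cdot,x)$ is monotone, submodular and $(r,\gamma)$-local in every state $x$.*

Multiplying $T$ by a constant changes $\rho_T$ by at most a constant factor. Hence the best fraction that can be guaranteed in time $N^{O(T)}$ is
$$\Theta\!\left(\frac1\Gamma\min\Big\{1,\frac{\beta\gamma}{1+\log r/\log T}\Big\}\right).$$
If the exponent must be independent of $r$, taking $T=\Theta(\log^2 r)$ shows that Theorem 5 is optimal up to $O(\log\log r)$.

The construction uses a recursive tree in the spirit of Halperin and Krauthgamer [2003]. It hides a good solution by smoothing, as in symmetry gap arguments [Vondrák, 2013]. It enforces locality by mixing in a separable function, as in lower bounds for curvature [Iyer *et al.*, 2013]. We use two scales of levels, together with a shared secret, to make the three losses multiply.

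## 5 Multi robot planning

Now let $k$ robots have their own endpoints and budgets. The utility is evaluated on the union of their routes, and $\Gamma$ bounds the adaptivity gap of the team.

Sequential allocation [Singh *et al.*, 2007; 2009] plans each robot against the residual utility left by earlier robots. Residual utilities need not be local. On a path of three locations with unit edges, $F(S)=\min\{|S|,2\}$ is $(2,1)$-local, yet the two ends become duplicates once the middle is taken. We handle this with one padded decomposition shared by all robots. The dimension then enters only inside a logarithm.

**Theorem 7.** *Let $\dim\ge1$ bound the doubling dimension of $d$. For every $k$, a randomized polynomial-time planner respects every robot's budget and earns, in expectation, an $\Omega\big(\gamma/(\Gamma\log(2r\dim))\big)$ fraction of the team's adaptive optimum. If every residual $F(\cdot\mid A)$ is $(r,\gamma)$-local, a deterministic planner earns an $\Omega(\gamma/(\Gamma\log2r))$ fraction.*

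One may always take $\dim=O(\log n)$. The second case includes coverage by sensors of range less than $r/2$.

## 6 Conclusions

Under locality, the loss in informative path planning depends on the radius $r$ and not on the length of the mission or the dimension of the environment. For one robot, we determined the best guarantee in the belief oracle model up to a constant, for every budget factor and every admissible time exponent.

The results are theoretical, and we have not optimized the constants. Two questions remain open: whether the $\log\log r$ gap can be closed for a fixed exponent, and whether teams must pay for the dimension.

## APPENDIX

***Proof of Proposition 1.*** After deleting consecutive repetitions, a piece has at most $2r$ hops.

(a) Belgi and Nutov [2026, Theorem 3(i)] prove the following. Given endpoints, a budget, an integer $\sigma$ and a value oracle for a monotone submodular $f$ with $f(\emptyset)=0$, a deterministic polynomial-time algorithm returns a walk within the budget of value at least $f^*/O(\log 2\sigma)$. Here $f^*$ is the largest value of at most $\sigma$ vertices lying on one such walk. Take $\sigma=\min\{n,2r+1\}$.

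(b) We use the $b$-ary form of the recursive greedy algorithm of Chekuri and Pál [2005]. At depth $0$, return $(v,v')$. At depth $j$, enumerate all $v=v_0,\dots,v_b=v'$ and all integers $\ell_i\ge d(v_{i-1},v_i)$ with sum at most $\ell$. For each guess, compute $R_1,\dots,R_b$ in order, where $R_i$ is the depth $j-1$ output for $(v_{i-1},v_i,\ell_i)$ and $f(\cdot\mid R_{<i})$. Return the best concatenation.

We claim ratio $j+1$ against every competing route $P$ with at most $b^j$ hops. This is clear for $j=0$. Otherwise, split $P$ into $P_1,\dots,P_b$ with at most $b^{j-1}$ hops each. By induction, the concatenation $R$ for the matching guess satisfies
$$f(P)\le f(R)+\sum_i f(P_i\mid R_{<i})\le f(R)+j\sum_i f(R_i\mid R_{<i})=(j+1)f(R).$$
Take $b=\lceil\sqrt T\rceil$ and $j=\lceil\log_b 2r\rceil\le b$. The ratio is $O(\rho_T)$ and the time is $N^{O(bj)}=N^{O(T)}$. □

***Proof of Proposition 2.*** For (i), add the pieces of $I$ in order. Piece $Q_i$ is added to a subset of $A_{i-1}$, so it gains at least $w_i$.

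For (ii), assume $S\ne\emptyset$. Let $I$ consist of the first $m$ indices with $d(Q_i,S)<r$, or all such indices if there are fewer. Let $z=\max I$ if $|I|=m$. Otherwise let $z$ be the total number of pieces chosen. We claim
$$F(S\mid A_z)\le\rho\,w(I).\tag{1}$$

If $|I|=m$, match the $m$ pieces covering $S$ with the indices in $I$. A piece $R$ matched with $i$ has $F(R\mid A_z)\le F(R\mid A_{i-1})\le\rho w_i$, and summing gives (1). If $|I|<m$, the procedure stopped at $A_z$. Single locations are pieces, so they all have zero gain, and $F(S\mid A_z)=0$.

Let $Z=A_0\cup\bigcup_{i\le z,\,i\notin I}Q_i$. Then $d(S,Z)\ge r$. Add the pieces of $I$ to $Z$ in order. Each $Q_i$ is now added to a superset of $A_{i-1}$, so $F(A_z\mid Z)\le w(I)$. By locality and (1),
$$\gamma F(S)\le F(S\mid Z)\le F(A_z\mid Z)+F(S\mid A_z)\le(1+\rho)\,w(I).\qquad\square$$

***Proof of Proposition 3.*** The *excess* of an $a$–$b$ route $P$ is $\mathrm{ex}(P)=C(P)-d(a,b)$. We need two lemmas.

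**Lemma 8.** *Some segment $P$ of $O$, with endpoints $a$ and $b$, satisfies $F(P)\ge F(O)/41$ and*
$$d(s,a)+C(P)+d(b,t)+40\,\mathrm{ex}(P)\le B.$$

*Proof.* Write $O=(o_0,\dots,o_p)$ and put $i_0=0$, $i_{41}=p$. For $0<j<41$, let $i_j$ be the least index with $F(\{o_0,\dots,o_{i_j}\})\ge jF(O)/41$. The locations strictly before index $i_{j-1}$ have value at most $(j-1)F(O)/41$. By subadditivity, each segment $(o_{i_{j-1}},\dots,o_{i_j})$ has value at least $F(O)/41$.

Let $P$ be the segment of least excess. The cost of $O$ is the sum of the 41 endpoint distances and the 41 excesses. By the triangle inequality,
$$B\ge d(s,a)+d(a,b)+d(b,t)+41\,\mathrm{ex}(P).\qquad\square$$

Fix this $P$ and the slabs around $a$. Traverse $P$ starting at time $0$. Let $\phi(\tau)=d(a,v)$ when $v$ is visited at time $\tau$, and interpolate linearly between visits. Then $\phi$ is 1-Lipschitz, so the *lag* $\tau-\phi(\tau)$ is nondecreasing from $0$ to $\mathrm{ex}(P)$.

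For each slab $V_j$ that $P$ meets, let $I_j$ be the closed interval from the first time $\phi=jr$ to the last visit to $V_j$. It contains all visits to $V_j$. Call the slab *quick* if $|I_j|\le2r$ and *slow* otherwise. Let $S_{\rm quick}$ and $S_{\rm slow}$ be the locations of $P$ in slabs of each kind.

**Lemma 9.** *(i) $S_{\rm slow}$ is contained in a union of at most $4\,\mathrm{ex}(P)/r$ pieces. (ii) If $V_j$ and $V_{j'}$ are quick and $j'\ge j+2$, then $I_j$ ends no later than $I_{j'}$ begins.*

*Proof.* (i) Between the two ends of $I_j$, the function $\phi$ grows by less than $r$. If the slab is slow, the lag therefore grows by more than $|I_j|-r>|I_j|/2$.

Take a minimal subfamily of the slow intervals with the same union. No time lies in three of them, so their total length is at most $4\,\mathrm{ex}(P)$. Cut each such interval $I$ into $\lceil|I|/2r\rceil\le|I|/r$ windows of length at most $2r$. The visits within one window form a piece.

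(ii) Since $\phi$ is 1-Lipschitz and starts at $0$, the interval $I_{j'}$ begins at least $2r$ after $I_j$ begins. □

*The prize route.* Apply Proposition 2(ii) to $S_{\rm slow}$. It gives at most $4\,\mathrm{ex}(P)/r$ leaves of the prize graph, with total prize at least $\gamma F(S_{\rm slow})/(1+\rho)$. Each leaf is within distance $r+2r+2r$ of $P$, so a detour to it costs at most $10r$.

All these detours together cost at most $40\,\mathrm{ex}(P)$. By Lemma 8, some $s$–$t$ walk of cost at most $B$ visits all the leaves. By Proposition 2(i), the route $A$ selected in Step 4 satisfies
$$F(A)\ge\frac{\gamma}{\alpha(1+\rho)}F(S_{\rm slow}).\tag{2}$$

*The slab routes.* For a quick slab $V_j$, the part of $P$ from its first to its last visit to $V_j$ defines a link of score at least $F(P\cap V_j)/\rho$. By Lemma 9(ii), the links of one parity occur along $P$ in order and without overlap. They form a chain of cost at most $d(s,a)+C(P)+d(b,t)\le B$. By subadditivity, one parity has total score at least $F(S_{\rm quick})/2\rho$.

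Distinct slabs of equal parity are more than $r$ apart. Intersect each piece of a chain with its own slab, and add these sets one at a time. Locality shows that the route of the chain has value at least $\gamma$ times its total score. Thus
$$F(A)\ge\frac{\gamma}{2\rho}F(S_{\rm quick}).\tag{3}$$

Put $\delta=\gamma/(164\alpha\rho)$. After Step 4 we have $C(A)\le B$, and (2) and (3) give
$$F(O)\le41\big(F(S_{\rm slow})+F(S_{\rm quick})\big)\le F(A)/\delta .$$

*The extra rounds.* We have $rm\le2B$: if $m=1$ this follows from $r\le B+1$, and otherwise $rm<B/2+r<B$. A near extension adds cost at most $6rm\le12B$, and a far extension adds at most $22B$. The final cost is therefore at most $\beta B$.

Consider a round that starts from $A$, and let $\Delta_1$ and $\Delta_2$ be the gains of the near and far extensions. Let $O_1$ consist of the locations of $O$ at distance less than $r$ from $A$, and let $O_2=O\setminus O_1$. Cut $O$ into $m$ time windows of length at most $2r$ and shortcut. This covers each of $O_1$ and $O_2$ by at most $m$ pieces that use only its own locations.

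The pieces covering $O_1$ are eligible at every step of the near extension. The argument for (1) then gives
$$F(O_1\mid A)\le(1+\rho)\Delta_1 .$$

Since $d(O_2,A)\ge r$, Proposition 2(ii) applies to $O_2$ with base set $A$. Following $O$, making the detours and returning to $s$ costs at most $2B+10rm\le22B$. Hence
$$\gamma F(O_2)\le\alpha(1+\rho)\Delta_2 .$$

Together these give
$$F(O)-F(A)\le F(O_1\mid A)+F(O_2)\le\frac{4\alpha\rho}{\gamma}\max\{\Delta_1,\Delta_2\}.$$
So each round removes at least a $\delta$ fraction of any positive deficit $F(O)-F(A)$. After $j=\lfloor(\beta-1)/22\rfloor$ rounds, the deficit is at most $(1-\delta)^{j+1}F(O)$. Since $j+1\ge\beta/23$, the claim holds with $c=1/(23\cdot164\,\alpha)$. At most $n$ rounds have positive gain, so the running time is polynomial. □

***Proof of Corollary 4.*** Double a spanning tree of an optimal set. This gives a closed walk with at most $2B$ edges, which splits into two walks with at most $B$ edges each. One of them has at least half the optimal value. Apply Proposition 3 with $\beta=1$ to all pairs of endpoints within distance $B$. Each expanded output is a connected set of at most $B+1$ locations. □

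***Proof of Theorem 5.*** The stored walk always has cost at most $\beta B$ and begins with the moves already made. So the policy stops at $t$ within its budget.

Consider $F_{y_W}(A)$, the conditional expected utility of the stored walk. A new reading leaves its expectation unchanged, by the tower property. Line 3 never decreases it. Hence $U(\pi)$ is at least the value under $F$ of the initial walk. Now apply Propositions 1 and 3 and $F(O)\ge\mathrm{OPT}/\Gamma$. □

***Proof of Theorem 6.*** Put
$$h=1+\Big\lfloor\frac{\log r}{3\log T}\Big\rfloor,\qquad K=\lceil2/\gamma\rceil,\qquad H=Kh.$$
Then $T^{3(h-1)}\le r$, $h^2\le T$ and $\rho_T\le4h$. An integer $M$ will tend to infinity with all other parameters fixed.

*The gadget.* Take a tree with leaves at level $1$ and root at level $H$, and join the root to $s$. A node at level $\ell\ge2$ has $a_\ell$ groups of $m_\ell$ children each, where
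$$(a_\ell,m_\ell,\varepsilon_\ell)=\begin{cases}(T^3,\ M,\ 1/h)&2\le\ell\le h,\\ (K\lceil\ln M\rceil^2,\ 8H,\ 1/H)&h<\ell\le H.\end{cases}$$
Let $D_1=1$, $D_\ell=a_2\cdots a_\ell$ and $D=D_H$. The edge above a level $\ell$ node has length $D_\ell$ if $\ell\le h$, and $D_\ell/K$ otherwise. These lengths are integers. In each group, independently, one uniformly random child is *marked*.

Define
$$\theta_\ell(z)=\begin{cases}e^{-z}&z\le\varepsilon_\ell,\\ e^{-\varepsilon_\ell}(1+\varepsilon_\ell-z)&z>\varepsilon_\ell.\end{cases}$$
On $[0,1/2]$ this function is positive, decreasing and convex, and
$$\theta_\ell(z)\le e^{-z},\qquad e^{-\varepsilon_\ell}z\le1-\theta_\ell(z)\le z.\tag{4}$$

For a leaf $v$, let $g_v(S)=\frac12\mathbf 1[v\in S]$. For a node $v$ at level $\ell\ge2$, let $p_v$ and $q_v$ be the sums of $g_{v'}/a_\ell$ over its marked and unmarked children $v'$, respectively. Set
$$g_v=\min\Big\{\tfrac12,\ 1-\theta_\ell(p_v)e^{-q_v}\Big\}.$$
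Note that $p_v\le1/2$. Finally, put
$$L_\ell=\frac{D_\ell}{D}\sum_{v\text{ at level }\ell}g_v,\qquad f=(1-\gamma)L_H+\gamma L_h.$$

Define $\bar g_v$, $\bar L_\ell$ and $\bar f$ in the same way, with $e^{-z}$ in place of $\theta_\ell(z)$. At internal nodes this gives $\bar g_v=\min\{\frac12,1-e^{-x_v}\}$, where $x_v$ is the sum of $\bar g_{v'}/a_\ell$ over all children. These functions do not depend on the marks.

**Lemma 10.** *The gadget has the following properties.*

*(i) $f$ is monotone, submodular and $(r,\gamma)$-local, with $f(\emptyset)=0$.*

*(ii) Some closed tour from $s$ of cost at most $4hD$ has $f\ge e^{-2}/2$.*

*(iii) Let $S$ be the set visited by a walk from $s$, and let $\Lambda$ be the total length of the edges above its gadget nodes. Then*
$$f(S)\le\frac{\Lambda}{2hD},\qquad\bar f(S)\le\frac{16\gamma\Lambda}{h^2D}.$$

*(iv) For every fixed set $S$, $\Pr[f(S)\ne\bar f(S)]\le nM^{-3hT+o(1)}$, uniformly in $S$.*

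*Proof.* (i) We use induction on the level. A decreasing convex function of a monotone submodular function is nonincreasing and supermodular. A product of two nonnegative, nonincreasing supermodular functions has the same three properties. Hence $1-\theta_\ell(p_v)e^{-q_v}$ is monotone and submodular, and truncation at $1/2$ preserves this. Clearly $g_v(\emptyset)=0$.

By (4), $g_v\le p_v+q_v$. Thus $L_\ell\le L_{\ell-1}$, and so $f\le L_h$. The subtree of a level $h$ node has diameter at most $2\sum_{\ell<h}T^{3(\ell-1)}<T^{3(h-1)}\le r$. If $d(S,A)\ge r$, no such subtree meets both sets. Therefore
$$f(S\mid A)\ge\gamma L_h(S\mid A)=\gamma L_h(S)\ge\gamma f(S).$$

(ii) Take the root and, recursively, all marked children. This subtree has $D/D_\ell$ nodes at level $\ell$. Including the edge to $s$, its length is $hD+(H-h)D/K\le2hD$, so it can be toured at cost $4hD$. At each of its internal nodes, $q_v=0$ and $p_v$ is the common value of the marked children. By (4),
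$$f\ge L_H\ge\tfrac12e^{-\sum_\ell\varepsilon_\ell}\ge e^{-2}/2.$$

(iii) Let $\nu_\ell$ be $D_\ell/D$ times the number of level $\ell$ nodes in $S$. Then
$$\frac\Lambda D=\sum_{\ell\le h}\nu_\ell+\frac1K\sum_{\ell>h}\nu_\ell .$$
A node outside $S$ has no descendant in $S$, so $g_v=\bar g_v=0$ there. Thus $f\le L_h\le L_\ell\le\nu_\ell/2$ for all $\ell\le h$. Averaging over these levels gives the first bound.

For the second bound, the tangent to $1-e^{-x}$ at $\lambda\ge0$ gives
$$1-e^{-x}\le e^{-\lambda}x+1-(1+\lambda)e^{-\lambda}\le e^{-\lambda}x+\lambda^2/2.$$
Use this at every level $\ell$ node of $S$, with $\lambda=2\ln\frac{\ell}{\ell-1}\le4/\ell$. Summing yields
$$\ell^2\bar L_\ell\le(\ell-1)^2\bar L_{\ell-1}+8\nu_\ell .$$
Since $\bar L_1=\nu_1/2$, we obtain $\ell^2\bar L_\ell\le8\sum_{j\le\ell}\nu_j$. Hence
$$\bar L_h\le\frac{8\Lambda}{h^2D},\qquad\bar L_H\le\frac{8K\Lambda}{H^2D}\le\frac{8\gamma\Lambda}{h^2D},$$
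and the bound on $\bar f$ follows.

(iv) Let $\bar p_v$ be the sum of $\bar g_{v'}(S)/a_\ell$ over the marked children of $v$. Call $v$ *exposed* if $x_v<1$ and $\bar p_v>\varepsilon_\ell$.

If no node is exposed, induction gives $g_v(S)=\bar g_v(S)$ for all $v$. Indeed, the two formulas agree when $\bar p_v\le\varepsilon_\ell$. When $x_v\ge1$, both equal $1/2$, by (4).

The number $x_v$ is not random. If $x_v<1$, then $a_\ell\bar p_v$ is a sum of independent $[0,1]$ variables, one per group, with mean below $a_\ell/m_\ell$. The Chernoff bound gives
$$\Pr[v\text{ is exposed}]\le\Big(\frac{e}{m_\ell\varepsilon_\ell}\Big)^{\varepsilon_\ell a_\ell}.$$
For $\ell\le h$ this is $(eh/M)^{T^3/h}\le M^{-3hT+o(1)}$, because $T^3\ge3h^2T$. For $\ell>h$ it is at most $e^{-(\ln M)^2/H}$, which is smaller for large $M$. Take a union bound over the nodes. □

*The instance.* Attach $\kappa$ copies of the marked gadget to $s=t$, indexed by $\mathbb Z_\kappa$. The number $\kappa$ is chosen below and does not depend on $M$. Write $f_j$ and $\bar f_j$ for the functions of copy $j$. Also attach $M$ *clue* leaves to $s$ by unit edges, and choose a uniformly random set $R$ of $3hT$ clues.

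The state consists of independent uniform values $Z_1,\dots,Z_M\in\mathbb Z_\kappa$. Clue $i$ reveals $Z_i$, and other locations reveal nothing. Put
$$J=\sum_{i\in R}Z_i,\qquad u(A,Z)=f_J(A),\qquad B=5hD.$$
The marks and $R$ are fixed parts of an instance. We randomize them only to find a hard one.

Since $H>h$, the number $D$ tends to infinity and is polylogarithmic in $M$. For large $M$ we have $N\le M^{2h}$. Moreover, budget $B$ suffices to read the clues in $R$ and then follow the tour of Lemma 10(ii) in copy $J$. So $\mathrm{OPT}\ge e^{-2}/2$.

*The planner's utility.* Define a *reference run* of the planner. It receives the true readings and the true probabilities $\Pr[y_W]$, but each utility query is answered by $\frac1\kappa\sum_j\bar f_j(A)$. Halt it if it would exceed its query limit or its budget. This run is independent of the marks and of $R$. Let $S$ be the set it visits.

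Call the run *good* if both of the following hold:

- Neither $S$ nor any queried $W$ contains $R$.
- For all $j$, the functions $f_j$ and $\bar f_j$ agree on $S$ and on every queried $A$.

A fixed set of at most $\beta B+1$ locations contains $R$ with probability at most $((\beta B+1)/M)^{3hT}=M^{-3hT+o(1)}$. With Lemma 10(iv), the run fails to be good with probability at most
$$(N^T+1)(\kappa N+1)M^{-3hT+o(1)}=o(1),$$
since $N\le M^{2h}$ and $2h(T+1)<3hT$.

If $R\not\subseteq W$, then $J$ is uniform given $y_W$. So in a good run every answer is correct, and the real run coincides with the reference run. By Lemma 10(iii), the real utility never exceeds $5\beta/2$. The expected utility is therefore at most
$$\mathbb E\big[\bar f_J(S)\,\mathbf 1[R\not\subseteq S]\big]+o(1).$$

Condition on $R$, the planner's coins, and the readings of the reference run. Unvisited clues remain independent and uniform, so $J$ is uniform whenever $R\not\subseteq S$. The lengths $\Lambda$ in the different copies sum to at most $\beta B$. By Lemma 10(iii) and averaging, some choice of marks and $R$ has
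$$U(\pi)\le\frac{16\gamma\beta B}{\kappa h^2D}+o(1)=\frac{80\beta\gamma}{\kappa h}+o(1).\tag{5}$$

*Choosing $\kappa$.* If $\beta\gamma\le\rho_T$, take $\kappa=\lfloor\Gamma\rfloor$. Since $f_j\le\kappa F$ for every $j$, we have $\Gamma^\circ\le\kappa\le\Gamma$. As $h\ge\rho_T/4$, inequality (5) gives $U(\pi)=O(\beta\gamma/(\Gamma\rho_T))\,\mathrm{OPT}$.

If $\beta\gamma>\rho_T$ and $\Gamma\ge2$, take $\kappa=\lceil\beta\Gamma\rceil$ and add a known reward $5/\Gamma$ for visiting $s$. This preserves monotonicity, submodularity and locality. By Lemma 10(iii), $f_j\le5/2$ on feasible routes, so $\Gamma^\circ\le\Gamma/2+1\le\Gamma$. By (5), $U(\pi)\le85/\Gamma+o(1)=O(1/\Gamma)\,\mathrm{OPT}$.

If $\beta\gamma>\rho_T$ and $\Gamma<2$, any tree whose only reward is a sure reward at $s$ suffices. □

***Proof of Theorem 7.*** Let $O_1,\dots,O_k$ be optimal nonadaptive routes for the team, and let $O$ be their union.

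First recall the analysis of sequential allocation. Let $f$ be monotone and submodular with $f(\emptyset)=0$. Suppose that each route $A_i$ is an $\eta$-approximation for robot $i$ under $f(\cdot\mid A_{<i})$. Then $A=\bigcup_iA_i$ satisfies
$$f(O)\le f(A)+\sum_if(O_i\mid A_{<i})\le(1+\eta)f(A).\tag{6}$$
If all residuals of $F$ are $(r,\gamma)$-local, Proposition 3 with $\beta=1$ gives $\eta=O(\gamma^{-1}\log2r)$. This proves the second claim.

For the first claim, we use the padded decomposition of Gupta *et al.* [2003]. In polynomial time, one can sample a partition of $V$ into clusters of diameter at most $\Delta=O(r\dim)$ in which each location is *padded* with probability at least $1/2$. A location is padded if its ball of radius $r$ lies in its cluster. Let $W$ be the set of padded locations, and put
$$\tilde F(S)=\sum_{\text{clusters }Q}F(S\cap Q\cap W).$$

This function has three properties.

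1. Padded locations in different clusters are more than $r$ apart, so $F\ge\gamma\tilde F$.
2. Ordering $O$ as $o_1,o_2,\dots$, we have $\tilde F(O)\ge F(O\cap W)\ge\sum_{o_i\in W}F(\{o_i\}\mid\{o_1,\dots,o_{i-1}\})$. Hence $\mathbb E\tilde F(O)\ge F(O)/2$.
3. Sets more than $\Delta$ apart share no cluster, so every residual of $\tilde F$ is $(\lfloor\Delta\rfloor+1,1)$-local.

By the third property and Proposition 3, inequality (6) holds for $\tilde F$ with $\eta=O(\log(2r\dim))$. The first two properties then give
$$\mathbb EF(A)\ge\frac{\gamma}{2(1+\eta)}F(O).$$
Finally, $F(O)$ is at least $1/\Gamma$ times the team's adaptive optimum. □
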